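# Necessary and sufficient conditions for normal limits of Gehan-type and other convex estimators under scalar norming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank estimators for clustered and censored data minimize a nonsmooth convex loss, and their standard errors are often obtained by induced smoothing. This practice has been justified under sufficient smoothness conditions. We determine what is necessary. We consider convex losses in any fixed dimension, with independent and identically distributed clusters, a unique population minimizer, a nondegenerate score, and moment and growth bounds on the gradient. For norming by an arbitrary scalar sequence, we find all possible limit laws of the estimator and their domains of attraction. A nonsingular normal limit occurs if and only if the rescaled population loss converges to a positive definite quadratic form. It also occurs if and only if the normed estimator is bounded in probability and its normed induced smoothing covariance matrix converges to a positive definite constant. That constant is then the correct covariance. When a limit law exists, the cluster bootstrap is consistent exactly when the law is normal. For the weighted Gehan estimator with continuous errors, root-$N$ boundedness is automatic. If the log censoring times have bounded densities, its root-$N$ normality is equivalent to square integrability of the error density against an explicit weight.

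## 1 Introduction

Failure times in medical studies are often censored and grouped in clusters. The accelerated failure time (AFT) model relates their logarithms linearly to covariates, and it is commonly fitted by minimizing the convex Gehan loss (Fygenson and Ritov 1994; Jin et al. 2006). This loss is piecewise linear, so its Hessian cannot be used for standard errors. Brown and Wang (2005) proposed smoothing such a loss with a normal distribution whose covariance is the very sandwich matrix being estimated. Johnson and Strawderman (2009) applied this induced smoothing to clustered failure times. Fu et al. (2020) added weights for within-cluster correlation and outlying covariates. As in Ying (1993), their theory assumes a bounded and smooth error density with finite Fisher information. Jin et al. (2015) justified the smoothing iteration for general estimating functions that are assumed to be asymptotically linear.

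For general convex losses, Haberman (1989), Niemiro (1992) and Hjort and Pollard (1993) proved asymptotic normality when the population loss has a quadratic expansion. Bose (1998) treated $U$-statistics, and Brunel (2025) treated constraints. Knight (1998a) gave conditions for nonnormal limits in median regression. These are sufficient conditions. Necessary and sufficient conditions for sample quantiles go back to Smirnov (1952). His argument inverts a monotone function on the line, and we know of no counterpart for several parameters. It has therefore been unclear whether a convex estimator can be asymptotically normal while the sandwich formula fails, or whether induced smoothing can settle on a wrong answer.

In this paper, we answer these questions for independent and identically distributed clusters, fixed dimension and scalar norming. The assumptions, C1–C4 below, require identification, a nondegenerate score with consistently estimated variance, and moment and growth bounds. They involve no densities or second derivatives. We show that the limit laws are exactly the images of a normal vector under gradients of nonnegative homogeneous convex functions. The key step is to view the limiting map from score to estimator as an optimal transport map, which its distribution determines uniquely (Brenier 1991; McCann 1995). It follows that a normal limit forces asymptotic linearity.

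We then show that induced smoothing gives correct standard errors whenever the limit is nonsingular normal, even at an unknown rate. Conversely, if the normed estimator is bounded in probability, convergence of its normed smoothing covariance to a positive definite constant forces a normal limit with that covariance. This parallels Raikov's theorem, which links the normality of a sum to the stability of its sum of squares (Gnedenko and Kolmogorov 1954).

Section 2 presents the general results. Section 3 applies them to the weighted Gehan estimator. Section 4 contains examples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Convex estimating functions

### 2.1 The AFT model

Let $O_1,\dots,O_N$ be independent clusters with a common law that does not depend on $N$. Member $k$ of cluster $i$ has failure time $T_{ik}$, censoring time $C_{ik}$ and covariate $X_{ik}\in\mathbb R^p$, with
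$$\log T_{ik}=X_{ik}^{\rm T}\beta_0+\epsilon_{ik},\qquad k=1,\dots,n_i .$$
Put $\Delta_{ik}=I(T_{ik}\le C_{ik})$ and $e_{ik}(\beta)=\log(T_{ik}\wedge C_{ik})-X_{ik}^{\rm T}\beta$. The weighted Gehan loss is
$$L_N(\beta)=N^{-2}\sum_{i,j=1}^N\sum_{k=1}^{n_i}\sum_{l=1}^{n_j}w_{ik}w_{jl}\Delta_{ik}\{e_{jl}(\beta)-e_{ik}(\beta)\}^+ .\tag{1}$$
Fu et al. (2020) take $w_{ik}=\{1+(n_i-1)\rho\}^{-1}\min\{1,c/d^2(X_{ik})\}$, where $\rho$ is a working correlation and $d$ is a robust Mahalanobis distance.

### 2.2 General convex losses

More generally, let
$$L_N(\beta)=N^{-2}\sum_{i,j=1}^N\ell(\beta;O_i,O_j),$$
where $\ell$ is finite and convex in $\beta\in\mathbb R^p$, and measurable and symmetric in the two clusters. Symmetrizing (1) gives this form. An ordinary $M$-estimator with loss $m$, such as a regression quantile, corresponds to $\ell=\{m(\beta;O_i)+m(\beta;O_j)\}/2$.

Let $\hat\beta$ be any measurable minimizer of $L_N$. Let $s(o,o')$ be a symmetric measurable subgradient of $\ell(\cdot\,;o,o')$ at $\beta_0$. Define
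$$M(b)=E\{\ell(\beta_0+b;O_1,O_2)-\ell(\beta_0;O_1,O_2)\},\qquad \xi_N=-N^{-3/2}\sum_{i,j}s(O_i,O_j).$$
Throughout, $a_N$ is an arbitrary sequence of positive numbers tending to zero. The normed estimator, the rescaled population loss and its convex conjugate are
$$\hat u_N=\frac{\hat\beta-\beta_0}{a_N},\qquad M_N(u)=\frac{\sqrt N\,M(a_Nu)}{a_N},\qquad \varphi_N(z)=\sup_u\{z^{\rm T}u-M_N(u)\}.$$

### 2.3 Smoothed estimating function and main results

Let $Z\sim N(0,I_p)$ be independent of the data. For positive definite $\Omega$, let $\tilde S(\beta,\Omega)$ and $\tilde D(\beta,\Omega)$ be the gradient and Hessian in $\beta$ of $E_ZL_N(\beta+\Omega^{1/2}Z)$. Given an estimate $\hat V$ of the score variance, induced smoothing seeks $(\tilde\beta,\tilde\Omega)$ with
$$\tilde S(\tilde\beta,\tilde\Omega)=0,\qquad \tilde D(\tilde\beta,\tilde\Omega)\,\tilde\Omega\,\tilde D(\tilde\beta,\tilde\Omega)=\hat V/N .\tag{2}$$
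These are the fixed-point equations of the Brown–Wang iteration with $\hat V$ held fixed. The matrix $\Gamma^2$ of Fu et al. (2020) is $N\tilde\Omega$. The equations involve neither $a_N$ nor a tuning constant.

We use the following conditions.

**C1.** For some $q\ge0$, every subgradient of $\ell(\cdot\,;o,o')$ at any $\beta$ has norm at most $\Lambda(o,o')(1+\|\beta\|)^q$, where $E\Lambda(O_1,O_2)^2<\infty$ and $E\Lambda(O_1,O_1)<\infty$.

**C2.** $M(b)>0$ for $b\ne0$.

**C3.** Almost surely $\ell(\cdot\,;O_1,O_2)$ is differentiable at the single point $\beta_0$, and $V=4\,\mathrm{Cov}[E\{s(O_1,O_2)\mid O_1\}]$ is positive definite.

**C4.** $\hat V$ is symmetric and $\hat V\to V$ in probability.

Under C1–C3, $\hat\beta$ exists with probability tending to one and is consistent. Also $Es(O_1,O_2)=0$, and $\xi_N$ converges in distribution to $\xi\sim N(0,V)$ by the central limit theorem for $U$-statistics. The usual choice in C4 is $4N^{-1}\sum_i\hat\eta_i\hat\eta_i^{\rm T}$, where $\hat\eta_i$ averages over $j$ the subgradients of $\ell(\cdot\,;O_i,O_j)$ at $\hat\beta$.

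**Theorem 1.** *Assume C1–C3.*

*(a) $\hat u_N=O_p(1)$ if and only if $\limsup_N\varphi_N(z)<\infty$ for every $z$.*

*(b) $\hat u_N$ converges in distribution if and only if $\varphi_N$ converges pointwise to a finite function $\varphi$. In that case $(\xi_N,\hat u_N)\to(\xi,\nabla\varphi(\xi))$ in distribution.*

*(c) If this limit $\varphi$ is not identically zero, there is $\gamma\ge0$ such that, for all $\lambda>0$ and all $z$,*
$$\varphi(\lambda z)=\lambda^{1+\gamma}\varphi(z),\qquad a_{\lfloor N/\lambda^2\rfloor}/a_N\to\lambda^\gamma .$$

*(d) For every positive definite $V$, every finite nonnegative convex function that is positively homogeneous of degree at least one arises as $\varphi$ for some loss satisfying C1–C3.*

**Theorem 2.** *Assume C1–C4. Let $\Sigma$ be positive definite, and let $H$ be the positive definite solution of $H\Sigma H=V$. The following are equivalent.*

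*(a) For some nonrandom $c_N$, $(\hat\beta-c_N)/a_N\to N(0,\Sigma)$ in distribution.*

*(b) $M_N(u)\to u^{\rm T}Hu/2$ for every $u$.*

*(c) $\hat u_N=H^{-1}\xi_N+o_p(1)$.*

*(d) $\hat u_N=O_p(1)$, and there are statistics $(\tilde\beta,\tilde\Omega)$ that solve (2) with probability tending to one and satisfy $\tilde\Omega/a_N^2\to\Sigma$ in probability.*

*When these statements hold, every choice of solution of (2) satisfies $\tilde\Omega/a_N^2\to\Sigma$ in probability, $\tilde\beta-\hat\beta=o_p(a_N)$, and*
$$\tilde\Omega^{-1/2}(\tilde\beta-\beta_0)\to N(0,I_p)\quad\text{in distribution}.$$

**Theorem 3.** *Assume C1–C3 and $E\Lambda(O_1,O_1)^2<\infty$, and suppose that $\hat u_N\to U$ in distribution. Let $\hat\beta^*$ be computed from $N$ clusters resampled with replacement. The conditional law of $(\hat\beta^*-\hat\beta)/a_N$ converges weakly in probability to the law of $U$ if and only if $U$ is normal, with a singular covariance allowed.*

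For $p=1$, Theorem 1 gives Smirnov's limit types. In any dimension, a nonsingular normal limit has $\gamma=1$, so $\sqrt Na_N$ must be slowly varying. For $a_N=N^{-1/2}$, Theorem 2(b) says that $M(b)=b^{\rm T}Hb/2+o(\|b\|^2)$. The classical sufficient condition is thus also necessary. Bootstrap consistency under that condition is known (Bose and Chatterjee 2003). The closest converses are those of Knight (1998b) for quantiles and of Fang and Santos (2019) for directionally differentiable functionals. Theorem 3 assumes no such differentiability and allows any scalar rate. The three theorems are proved in Appendices A, B and C.

## 3 Application to the weighted Gehan estimator

For the loss (1) we use the following conditions, with the cluster index omitted. Dependence within a cluster is unrestricted, and $C_k=\infty$ is allowed.

**G1.** Given $(n,X_1,\dots,X_n)$, each $\epsilon_k$ is independent of $C_k$ and has a fixed continuous distribution function $F$.

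**G2.** The weights are nonnegative functions of $(n,X_1,\dots,X_n)$, the matrix $V$ is positive definite, and
$$E\Big\{\sum_kw_k(1+\|X_k\|)\Big\}^2<\infty,\qquad E\sum_kw_k\|X_k\|^2<\infty .$$

**G3.** Given $(n,X_1,\dots,X_n)$, the law of $\log C_k$ restricted to $\mathbb R$ has a density bounded by a constant $B$.

For the weights of Fu et al. (2020) with $\rho>0$, both sums in G2 are bounded. No moments of the cluster sizes, covariates or errors are then needed.

Define a finite measure $\nu$ and probability distributions $G(\cdot\mid x)$ on $(-\infty,\infty]$ by requiring, for all measurable $h\ge0$,
$$E\sum_kw_k\,h(X_k,\log C_k-X_k^{\rm T}\beta_0)=\iint h(x,v)\,G(dv\mid x)\,\nu(dx).$$
Write $\bar G_x(t)=G([t,\infty]\mid x)$. Under G3, let $g_x\le B$ be the density of $G(\cdot\mid x)$ on $\mathbb R$. Let $f$ be the density of the absolutely continuous part of $F$, and put $\bar F=1-F$. The function
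$$\kappa(t)=\iint\|x-x'\|^2\,\bar G_x(t)\bar G_{x'}(t)\,\nu(dx)\nu(dx')$$
measures the covariate spread still under follow-up at residual time $t$. The decisive condition is
$$F\text{ is absolutely continuous on }\{\kappa>0\},\qquad\int\kappa(t)f(t)^2\,dt<\infty .\tag{3}$$

**Theorem 4.** *Let $\hat\beta$ minimize (1), and assume G1 and G2.*

*(a) Conditions C1–C3 hold, and $\hat\beta-\beta_0=O_p(N^{-1/2})$.*

*(b) Under C4, for positive definite $\Sigma$, $\sqrt N(\hat\beta-\beta_0)\to N(0,\Sigma)$ in distribution if and only if (2) has, with probability tending to one, solutions with $N\tilde\Omega\to\Sigma$ in probability.*

*(c) Condition (3) is necessary for $\sqrt N(\hat\beta-\beta_0)$ to have a nonsingular normal limit. Under G3 it is also sufficient. The limit is then $N(0,H^{-1}VH^{-1})$, where*
$$H=\iint(x-x')(x-x')^{\rm T}\int\bar G_xf\,(\bar G_{x'}f+\bar Fg_{x'})\,dt\;\nu(dx)\nu(dx').\tag{4}$$

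*(d) Suppose the weights are $w_k(\hat\alpha)$, where $\hat\alpha\to\alpha_0$ in probability and $\alpha$ is finite dimensional. Suppose that, for a constant $K$ and all $\alpha,\alpha'$ near $\alpha_0$,*
$$|w_k(\alpha)-w_k(\alpha')|\le K\|\alpha-\alpha'\|\,w_k(\alpha_0).$$
*Then Theorems 1 and 2 and parts (a)–(c) remain valid, with G2, $\xi_N$ and the population quantities referring to $\alpha_0$.*

Parts (a) and (b) require no density for the errors or the censoring times. Without censoring, (3) simply says that $F$ has a square-integrable density. Part (d) covers the estimated weights of Fu et al. (2020), provided that the correlation, location and scatter estimates converge in probability, with a positive limiting correlation and a nonsingular limiting scatter matrix. Indeed, $\log w_k$ is then locally Lipschitz in these parameters, uniformly in $n$ and $X_k$. The proof is in Appendix D.

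## 4 Examples

**Example 1 (an error density with a spike).** Take clusters of size one, unit weights, no censoring and bounded covariates with nonsingular covariance. Let $f(t)=(1-a)|t|^{-a}/2$ on $[-1,1]$, with $0<a<1$. The calculations in Appendix D give
$$M(b)=\tfrac12E\,\psi\{|(X_1-X_2)^{\rm T}b|\},\qquad\psi(d)=\int\{F(t+d)-F(t)\}^2dt .$$
There are three regimes.

- If $a<1/2$, then (3) holds. The estimator is root-$N$ normal, although $f$ is unbounded and its Fisher information is infinite.
- If $a=1/2$, then $\psi(d)\sim d^2\log(1/d)/8$ as $d\downarrow0$. Theorem 2(b) holds with $a_N=(\sqrt N\log N)^{-1}$ and $H=\mathrm{Cov}(X_1)/8$. Induced smoothing finds the logarithmic factor by itself, and its Wald intervals have the nominal limiting coverage.
- If $a>1/2$, then $\psi(d)$ is asymptotically proportional to $d^{3-2a}$. Theorem 1 applies with $\gamma=1/(2-2a)>1$ and $a_N=N^{-\gamma/2}$. The limit is not normal, and the bootstrap fails.

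**Example 2 (a density with a jump).** Consider the sample median when the density has unequal positive one-sided limits at the median. The estimator is root-$N$ bounded, but $M$ has different curvatures on the two sides, so the limit is not normal. A symmetric kernel density estimate with a conventional bandwidth converges to the average of the two limits and gives no warning. By Theorem 2, $N\tilde\Omega$ cannot converge to a positive constant.

**Example 3 (monotonicity is not enough).** Let $O_i\sim N(0,I_2)$. Let $T$ rotate each $y\neq0$ through the angle $\frac14\sin\log\|y\|$, with $T(0)=0$. Away from zero, the Jacobian of $T^{-1}$ is within $1/2$ of the identity in operator norm. Hence $T^{-1}(\beta)-\bar O$ is a strongly monotone estimating function. Its root $T(\bar O)$ is exactly $N(0,I_2/N)$ for every $N$, yet it is not asymptotically linear in $\bar O$. The implication from (a) to (c) in Theorem 2 therefore depends on the estimating function being a gradient.

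## 5 Discussion

Under C1–C4, induced smoothing needs no regularity conditions of its own. A nonsingular normal limit under any scalar norming already makes its standard errors correct. For the Gehan estimator under G1, G2 and C4, convergence of $\Gamma^2$ to a positive definite constant is equivalent to root-$N$ normality with that covariance.

The results concern one fixed distribution and a fixed dimension. They do not cover matrix norming with different rates in different directions. They describe the solutions of (2), and do not assert that a particular iteration finds them. We have not determined whether the requirement $\hat u_N=O_p(1)$ in Theorem 2(d) can be dropped for every convex loss.

## Appendix A: Proof of Theorem 1

We use standard facts from Rockafellar (1970, Sections 10 and 23–25). In particular, a locally bounded sequence of convex functions has a convergent subsequence, and pointwise convergence to a finite limit is locally uniform. We also use the following consequence of the main theorem of McCann (1995), which requires no moments.

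**Uniqueness theorem.** *Let $\xi$ be a nonsingular normal vector, and let $\varphi_1,\varphi_2$ be finite convex functions on $\mathbb R^p$. If $\nabla\varphi_1(\xi)$ and $\nabla\varphi_2(\xi)$ have the same law, then $\nabla\varphi_1=\nabla\varphi_2$ almost everywhere, so $\varphi_1-\varphi_2$ is constant.*

Put $r(b;o,o')=\ell(\beta_0+b;o,o')-\ell(\beta_0;o,o')-b^{\rm T}s(o,o')\ge0$ and
$$R_N(u)=N^{-3/2}a_N^{-1}\sum_{i,j}r(a_Nu;O_i,O_j).$$
Then $\hat u_N$ minimizes
$$\Psi_N(u)=\sqrt N\,a_N^{-1}\{L_N(\beta_0+a_Nu)-L_N(\beta_0)\}=R_N(u)-\xi_N^{\rm T}u .$$
The functions $R_N$, $M_N$ and $\varphi_N$ are convex and nonnegative, and they vanish at zero.

**Lemma 1.** *For every $K$,*
$$\eta_N(K)=\sup_{\|u\|\le K}\frac{|R_N(u)-M_N(u)|}{1+M_N(u)}\to0\quad\text{in probability}.$$

*Proof.* Suppose symmetric kernels $h_u$, $\|u\|\le K$, satisfy $h_0=0$ and $|h_u-h_v|\le\Lambda'\|u-v\|$. Let $\mathbb U_N$ denote the average over pairs $i\ne j$. Then
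$$E\sup_{\|u\|\le K}\sqrt N\,|\mathbb U_Nh_u-Eh_u|\le CK\{E\Lambda'(O_1,O_2)^2\}^{1/2},\tag{A.1}$$
where $C$ depends only on the dimension. To see this, write $\mathbb U_N$ as an average over permutations of means of $\lfloor N/2\rfloor$ independent terms. Then apply the bracketing inequality for Lipschitz classes (van der Vaart 1998, Example 19.7 and Corollary 19.35).

Take $h_u=r(a_Nu)/a_N$, and let $\Lambda_N$ be the Lipschitz constant of $r$ on the ball of radius $Ka_N$. By C1, $\Lambda_N\le C\Lambda$. By C3 and upper semicontinuity of subdifferentials, $\Lambda_N(O_1,O_2)\to0$ almost surely, and hence in mean square. We have $M_N(u)=\sqrt NEh_u$ and
$$R_N(u)=(1-N^{-1})\sqrt N\,\mathbb U_Nh_u+N^{-3/2}\sum_ih_u(O_i,O_i).$$
Therefore
$$E\sup_{\|u\|\le K}|R_N-M_N|\le C_K\Big[\{E\Lambda_N(O_1,O_2)^2\}^{1/2}+N^{-1/2}E\{\Lambda(O_1,O_1)+\Lambda(O_1,O_2)\}\Big],\tag{A.2}$$
which tends to zero. $\Box$

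**Lemma 2.** *The following hold along any subsequence.*

*(i) If $\limsup\varphi_N(z)<\infty$ for all $z$, every random sequence $u_N$ with $\Psi_N(u_N)^+=O_p(1)$ is $O_p(1)$.*

*(ii) If $\hat u_N=O_p(1)$, then $\limsup\varphi_N(z)<\infty$ for all $z$.*

*(iii) If $\varphi_N\to\varphi$ pointwise and $\varphi$ is finite, then $(\xi_N,\hat u_N)\to(\xi,\nabla\varphi(\xi))$ in distribution.*

*Proof.* (i) By convexity, $\varphi_N$ is eventually bounded on each ball. Thus, for every $\lambda>0$, there is $C_\lambda$ such that for large $N$
$$M_N(u)\ge\lambda\|u\|-C_\lambda\quad\text{for all }u.\tag{A.3}$$
On the event $\{\|\xi_N\|\le\lambda/4,\ \eta_N(K)\le1/2\}$, this gives $\Psi_N(u)\ge\lambda K/4-(C_\lambda+1)/2$ for $\|u\|=K$. Once this bound is positive, convexity and $\Psi_N(0)=0$ extend it to $\|u\|\ge K$. Choose first $\lambda$ and then $K$ large.

For the other parts we need one estimate. Suppose $\hat u_N=O_p(1)$. Since $0\le R_N(\hat u_N)\le\xi_N^{\rm T}\hat u_N$, Lemma 1 gives $M_N(\hat u_N)=R_N(\hat u_N)+o_p(1)$. For $\|u\|\le K$, we have $R_N(u)\ge R_N(\hat u_N)+\xi_N^{\rm T}(u-\hat u_N)$, and the right side is uniformly $O_p(1)$. Also $M_N\ge\{R_N-\eta_N(K)\}/\{1+\eta_N(K)\}$ on this ball. Hence, for every $K$,
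$$\inf_{\|u\|\le K}\{M_N(u)-\xi_N^{\rm T}u\}\ge M_N(\hat u_N)-\xi_N^{\rm T}\hat u_N-o_p(1).\tag{A.4}$$

(ii) By (A.4), with probability tending to one the convex function $M_N(u)-\xi_N^{\rm T}u+\|u-\hat u_N\|$ is larger on the unit sphere about $\hat u_N$ than at its center. It then has a minimizer $x$ inside that sphere. So $M_N$ has a subgradient $y$ at $x$ with $\|y-\xi_N\|\le1$, and
$$\varphi_N(y)=y^{\rm T}x-M_N(x)\le\|y\|(\|\hat u_N\|+1).$$
Fix $z_0$. For $K$ large, $P(\|\xi_N-z_0\|<1,\ \|\hat u_N\|\le K)$ is eventually bounded away from zero. For all large $N$, the nonrandom function $\varphi_N$ is therefore at most $(\|z_0\|+2)(K+1)$ at some point within distance 2 of $z_0$. Apply this to the vertices of a simplex so large that it still contains $z$ after each vertex is moved by at most 2. Convexity bounds $\varphi_N(z)$.

(iii) By (i), $\hat u_N=O_p(1)$. By (A.3), the supremum defining $\varphi_N(\xi_N)$ is attained in a ball of radius $O_p(1)$. So (A.4) gives $\varphi_N(\xi_N)\le\xi_N^{\rm T}\hat u_N-M_N(\hat u_N)+o_p(1)$. For each $z$,
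$$\varphi_N(z)\ge z^{\rm T}\hat u_N-M_N(\hat u_N)\ge\varphi_N(\xi_N)+(z-\xi_N)^{\rm T}\hat u_N-o_p(1).$$
Every joint weak limit $(\xi,U)$ thus satisfies $\varphi(z)\ge\varphi(\xi)+(z-\xi)^{\rm T}U$ almost surely for all rational $z$. Hence $U$ is a subgradient of $\varphi$ at $\xi$. Since $\xi$ has a density, $U=\nabla\varphi(\xi)$ almost surely. $\Box$

**Proof of Theorem 1.** Part (a) and sufficiency in (b) follow from Lemma 2. Conversely, let $\hat u_N\to U$ in distribution. By Lemma 2, every subsequence of $\varphi_N$ has a further subsequence with a finite convex limit $\varphi$, and $\nabla\varphi(\xi)$ has the law of $U$. Since $\varphi(0)=0$, the uniqueness theorem shows that all these limits coincide. This proves (b).

For (c), put $N'=\lfloor N/\lambda^2\rfloor$ and $\lambda_N=(N/N')^{1/2}\to\lambda$. If $M^*$ is the conjugate of $M$, then $\varphi_N(z)=\sqrt NM^*(z/\sqrt N)/a_N$. Hence
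$$\varphi_N(\lambda_Nz)=\lambda_N(a_{N'}/a_N)\,\varphi_{N'}(z).$$
Choosing $z$ with $\varphi(z)>0$ shows that $a_{N'}/a_N$ has a finite limit $c(\lambda)$. Then $\varphi(\lambda z)=\lambda c(\lambda)\varphi(z)$ for all $z$. The function $c$ is multiplicative with $c(1)=1$, and it is nondecreasing by convexity. Thus $c(\lambda)=\lambda^\gamma$ for some $\gamma\ge0$.

For (d), let $\varphi$ have degree $1+\gamma$. Define $\Phi=\infty$ outside the closed unit ball. On the ball, set
$$\Phi(y)=\begin{cases}\varphi(y)+\|y\|^{2+\gamma},&\gamma>0,\\[2pt] \int_0^{\varphi(y)}\{\log(e+1/t)\}^{-1}dt+\|y\|^2,&\gamma=0.\end{cases}$$
This closed convex function is positive away from zero and is $o(\|y\|)$ at zero. Its conjugate $M=\Phi^*$ is therefore Lipschitz, differentiable at zero and uniquely minimized there. Take $O_i\sim N(0,V)$, $\beta_0=0$ and $\ell(\beta;o,o')=M(\beta)-(o+o')^{\rm T}\beta/2$. Conditions C1–C3 hold. Moreover $\varphi_N\to\varphi$ with $a_N=N^{-\gamma/2}$ if $\gamma>0$, and with $a_N=2/\log N$ if $\gamma=0$. $\Box$

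## Appendix B: Proof of Theorem 2

For a function $h$, write $\tilde h(m,W)=E_Zh(m+W^{1/2}Z)$, with derivatives taken in $m$. In the coordinates $\tilde\beta=\beta_0+a_Nm$ and $\tilde\Omega=a_N^2W$, equations (2) become
$$\nabla\tilde R_N(m,W)=\xi_N,\qquad DWD=\hat V,\quad\text{where }D=\nabla^2\tilde R_N(m,W).\tag{B.1}$$
We work on the event that $\hat V$ is positive definite. For $p\times p$ matrices $A$, define
$$J_N(m,A)=E_Z\Psi_N(m+AZ)-\mathrm{tr}(\hat V^{1/2}A).$$
This is the randomly tilted loss underlying the resampling method of Parzen et al. (1994), averaged along an affine function of the tilt. It is jointly convex in $(m,A)$, as in Gaussian variational approximation (Challis and Barber 2013).

**Lemma 3.** *The solutions of (B.1) are exactly the pairs $(m,AA^{\rm T})$ for which $(m,A)$ minimizes $J_N$ and $A$ is nonsingular.*

*Proof.* At nonsingular $A$, put $W=AA^{\rm T}$. The gradient of $J_N$ in $m$ is $\nabla\tilde R_N(m,W)-\xi_N$. By Gaussian integration by parts, its gradient in $A$ is $DA-\hat V^{1/2}$. If both vanish, (B.1) holds. Conversely, given (B.1), the matrix $A=D^{-1}\hat V^{1/2}$ satisfies $AA^{\rm T}=W$ and makes both gradients vanish. $\Box$

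Normal smoothing involves the loss at all distances, so local convergence alone is not enough. The next lemma obtains a global bound by comparing different sample sizes.

**Lemma 4.** *Suppose that, along the full sequence, $\limsup M_N(u)<\infty$ and $\limsup\varphi_N(z)<\infty$ for all $u,z$. Then there are constants $C,q'$ such that $M_N(u)\le C(1+\|u\|)^{q'}$ for all $u$ and all large $N$.*

*Proof.* Let $\theta(t)=\max_{\|b\|=t}M(b)/t$. This function is positive and nondecreasing, and $\theta(t)\le C(1+t)^q$ by C1. By the first hypothesis and convexity, for each $K$ there is $B_K>0$ with $\sqrt N\theta(Ka_N)\le B_K$ for all $N$. By (A.3), there are $K\ge1$ and $N_0$ with $\sqrt N\theta(Ka_N)>2B_1$ for $N\ge N_0$. For these $N$,
$$\theta(Ka_{N+1})>2B_1/\sqrt{N+1}\ge\theta(a_N),$$
so $a_N<Ka_{N+1}$.

Let $0<t<t_0=Ka_{N_0}$, and let $N>N_0$ be the first index with $Ka_N\le t$. Then $t<Ka_{N-1}<K^2a_N$, and
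$$\frac{\theta(2t)}{\theta(t)}\le\frac{\theta(2K^2a_N)}{\theta(Ka_N)}\le\frac{B_{2K^2}}{2B_1}.$$
Iterating gives $\theta(xt)\le Cx^{q_1}\theta(t)$ for some $q_1\ge0$, whenever $x\ge1$ and $xt\le t_0$. If instead $t<t_0<xt$, then
$$\theta(xt)\le C'x^q\theta(t_0)\le C''x^{q+q_1}\theta(t).$$
Apply these bounds with $t=a_N$ to $M_N(u)\le\|u\|\sqrt N\,\theta(a_N\|u\|)$. $\Box$

**Lemma 5.** *Under the hypotheses of Lemma 4, suppose $M_N\to Q$ pointwise along a subsequence. Along it, $\tilde R_N-\tilde Q$ and its first two derivatives tend to zero in probability, uniformly on compact sets of pairs $(m,W)$ with $W$ positive definite.*

*Proof.* The decomposition in Lemma 1 and C1 give $ER_N(u)\le M_N(u)+C(1+\|u\|)^{q+1}$. By Lemma 4, $ER_N$ and $Q$ have a common polynomial bound. Using Lemma 1 on a large ball and Markov's inequality outside it, we obtain
$$\int|R_N(u)-Q(u)|\,e^{-\|u\|}\,du\to0\quad\text{in probability}.\tag{B.2}$$
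On the stated compact sets, the $N(m,W)$ density and its first two derivatives in $m$ are bounded by $Ce^{-\|u\|}$. $\Box$

**Proof of Theorem 2.** Put $Q_H(u)=u^{\rm T}Hu/2$, whose conjugate is $Q_H^*(z)=z^{\rm T}H^{-1}z/2$. Pointwise convergence $M_N\to Q_H$ is equivalent to pointwise convergence $\varphi_N\to Q_H^*$. Indeed, $M_N$ and $\varphi_N$ are conjugates of each other. In either direction, the concave function being maximized converges locally uniformly to a strictly concave quadratic, so its maximum converges.

*(a) implies (b).* Let $\mu_N=(c_N-\beta_0)/a_N$. Suppose that $\|\mu_N\|\to\infty$ and $\mu_N/\|\mu_N\|\to v$ along a subsequence. Dividing the inequality $\xi_N^{\rm T}\hat u_N\ge0$ by $\|\mu_N\|$ gives $v^{\rm T}\xi\ge0$ almost surely, which is false. So $\mu_N$ is bounded and $\hat u_N=O_p(1)$.

By Lemma 2, every subsequence has a further subsequence with $\mu_N\to\mu$, $\varphi_N\to\varphi$ and $\nabla\varphi(\xi)\sim N(\mu,\Sigma)$. Since $H^{-1}VH^{-1}=\Sigma$, the uniqueness theorem gives $\varphi(z)=\mu^{\rm T}z+Q_H^*(z)$. Nonnegativity forces $\mu=0$. Hence $\varphi_N\to Q_H^*$.

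*(b) implies (c), and (c) implies (a).* Lemma 2(iii) gives $(\xi_N,\hat u_N)\to(\xi,H^{-1}\xi)$, which yields (c). Then (a) holds with $c_N=\beta_0$.

*(b) implies (d).* By (c), $\hat u_N=O_p(1)$. By Lemma 5,
$$J_N(m,A)=\tfrac12m^{\rm T}Hm-\xi_N^{\rm T}m+\tfrac12\mathrm{tr}(A^{\rm T}HA)-\mathrm{tr}(V^{1/2}A)+o_p(1),$$
uniformly on compact sets with $A$ nonsingular. The quadratic on the right has a fixed positive definite Hessian and is minimized at $(H^{-1}\xi_N,H^{-1}V^{1/2})$. Take a closed ball about this point, with a fixed radius so small that $A$ is nonsingular throughout it. With probability tending to one, $J_N$ is larger on the boundary than at the center. By convexity it then has a minimizer, and all its minimizers lie in the ball.

The radius is arbitrarily small. By Lemma 3, (B.1) is solvable with probability tending to one, and all its solutions satisfy
$$m=H^{-1}\xi_N+o_p(1),\qquad W=\Sigma+o_p(1).$$
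This proves (d) and the final assertions of the theorem.

*(d) implies (b).* By Lemma 2(ii), $\limsup\varphi_N(z)<\infty$ for all $z$. Let $(m_N,W_N)$ be the given solution, and let $A_N$ be the matrix from Lemma 3. Since $A_NA_N^{\rm T}=W_N\to\Sigma$, the inequality $J_N(m_N,A_N)\le J_N(0,0)=0$ gives
$$\tilde R_N(m_N,W_N)-\xi_N^{\rm T}m_N\le\mathrm{tr}(\hat V^{1/2}A_N)=O_p(1).$$
By Jensen's inequality the left side is at least $\Psi_N(m_N)$. Lemma 2(i) gives $m_N=O_p(1)$, and then $\tilde R_N(m_N,W_N)=O_p(1)$.

Fix $u$. On the unit ball about $u$, the $N(m_N,W_N)$ density is bounded away from zero in probability. Since $R_N\ge0$, its average over that ball is $O_p(1)$. By convexity, so is $R_N(u)$. Lemma 1 now shows that $M_N(u)$ is bounded. Thus Lemmas 4 and 5 apply.

Every subsequence has a further subsequence along which $M_N\to Q$ and $(\xi_N,m_N)\to(\xi,m)$ in distribution. The limit $Q$ is convex and has polynomial growth. Put $g(x)=\tilde Q(x,\Sigma)$. Passing to the limit in (B.1) gives
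$$\nabla g(m)=\xi,\qquad\nabla^2g(m)\,\Sigma\,\nabla^2g(m)=V\quad\text{almost surely}.$$
The second equation has only one positive semidefinite solution. So $m$ lies almost surely in the closed set $\mathcal A=\{x:\nabla^2g(x)=H\}$. By the first equation, $\nabla g(\mathcal A)$ has positive Lebesgue measure. Since $\nabla g$ is locally Lipschitz, $\mathcal A$ has positive measure too.

The function $g$ is real analytic, being the normal convolution of a function of polynomial growth. Hence $\nabla^2g=H$ everywhere. Thus $g$ is also the normal convolution of a quadratic polynomial with Hessian $H$. By completeness of the normal location family, $Q$ equals that polynomial. Finally, $Q\ge0=Q(0)$ gives $Q=Q_H$. All subsequential limits agree, which proves (b). $\Box$

## Appendix C: Proof of Theorem 3

Define $R_N^*$, $\xi_N^*$ and $\hat u_N^*=(\hat\beta^*-\beta_0)/a_N$ from the resampled clusters, using the same functions $r$ and $s$. Apply (A.2) under the empirical law, where $R_N$ plays the role of $M_N$. The resulting bound tends to zero in probability, because
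$$E\,N^{-2}\sum_{i,j}\Lambda_N(O_i,O_j)^2\le E\Lambda_N(O_1,O_2)^2+CN^{-1}E\Lambda(O_1,O_1)^2\to0.$$
So Lemma 1 holds for $R_N^*$ under the joint law of the data and the resampling.

A quadratic von Mises statistic is consistently bootstrapped if its kernel is square integrable both on and off the diagonal (Bickel and Freedman 1981, Section 3). Thus the conditional law of $\zeta_N=\xi_N^*-\xi_N$ converges to $N(0,V)$. Let $\varphi$ be the limit in Theorem 1. Lemma 2 applies to the resampled loss as well, with $2V$ in place of $V$, and gives
$$(\xi_N,\zeta_N,\hat u_N^*-\hat u_N)\to\big(\xi,\ \zeta,\ \nabla\varphi(\xi+\zeta)-\nabla\varphi(\xi)\big)$$
in distribution, where $\zeta$ is an independent copy of $\xi$.

Suppose $U\sim N(\mu,\Sigma)$, and let $A$ be the positive semidefinite solution of $AVA=\Sigma$. The uniqueness theorem gives $\nabla\varphi(z)=\mu+Az$, and $\varphi\ge0$ forces $\mu=0$. Then $\hat u_N^*-\hat u_N=A\zeta_N+o_p(1)$, so the bootstrap is consistent.

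Conversely, consistency implies that $\nabla\varphi(\xi+\zeta)-\nabla\varphi(\xi)$ is independent of $\xi$ and has the law of $\nabla\varphi(\zeta)$. For almost every $x$, apply the uniqueness theorem to $\varphi$ and the convex function $z\mapsto\varphi(x+z)-\varphi(x)-z^{\rm T}\nabla\varphi(x)$. This gives
$$\varphi(x+z)-\varphi(x)-\varphi(z)=z^{\rm T}\nabla\varphi(x)\quad\text{for all }z.$$
The left side is continuous and symmetric in $(x,z)$. It is linear in $z$ for a dense set of $x$, so it is bilinear. Hence $\nabla\varphi$ is linear and $U$ is normal. $\Box$

## Appendix D: Proof of Theorem 4

Put $r_d(y)=(y+d)^+-y^+-d\,I(y>0)$. For $y\ne0$, this equals $(|d|-|y|)^+I(dy<0)$. For a finite measure $\pi$ on $\mathbb R$, let $\mathcal E(\pi)=\int(d\pi/dt)^2dt$ if $\pi$ is absolutely continuous, and $\mathcal E(\pi)=\infty$ otherwise.

**Lemma 6.** *If $\pi$ has no atoms, then $d^{-2}\iint r_d(v-t)\,\pi(dt)\pi(dv)$ is at most $\mathcal E(\pi)/2$ and tends to $\mathcal E(\pi)/2$ as $d\to0$.*

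*Proof.* By symmetry, the double integral equals
$$\tfrac12\iint(|d|-|v-t|)^+\pi(dt)\pi(dv)=\tfrac12\int\pi([y,y+|d|])^2\,dy .$$
The measures with densities $\pi([y,y+|d|])/|d|$ converge weakly to $\pi$. If these densities are bounded in $L^2$ along some sequence $d\to0$, weak compactness shows that $\pi$ has an $L^2$ density. If $\pi$ has such a density, they are its moving averages. They then have no larger norm and converge to it in $L^2$. $\Box$

**Proof of (a) and (b).** Condition C1 holds with $q=0$ and $\Lambda(O_i,O_j)=Y_iY_j$, where $Y_i=\sum_kw_{ik}(1+\|X_{ik}\|)$. Since $F$ is continuous, an uncensored residual at $\beta_0$ almost surely ties with no residual from another cluster. This gives C3. Take $s$ to be the symmetrization of
$$\sum_{k,l}w_{ik}w_{jl}\Delta_{ik}(X_{ik}-X_{jl})\,I\{e_{jl}(\beta_0)>e_{ik}(\beta_0)\}.$$
By G1 and antisymmetry in $(x,x')$,
$$Es(O_1,O_2)=\iint(x-x')\int\bar G_x\bar G_{x'}\bar F\,dF\;\nu(dx)\nu(dx')=0.\tag{D.1}$$
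Now split each pair according to whether its second member is uncensored or censored. With $d=(x-x')^{\rm T}b$,
$$M(b)=\iint\{I_1(d)+I_2(d)\}\,\nu(dx)\nu(dx'),$$
where
$$I_1(d)=\iint r_d(v-t)\bar G_x(t)\bar G_{x'}(v)\,F(dt)F(dv),$$
$$I_2(d)=\iint_{\mathbb R^2} r_d(v-t)\bar G_x(t)\bar F(v)\,F(dt)G(dv\mid x').$$
Both terms are nonnegative.

For $\delta\ge0$, let $\pi^\delta_{xx'}(dt)=\{\bar G_x(t+\delta)\bar G_{x'}(t+\delta)\}^{1/2}F(dt)$, and write $\pi_{xx'}=\pi^0_{xx'}$. The survival functions are nonincreasing, and $r_d(v-t)$ vanishes unless $|v-t|\le|d|$. Hence, for $|d|\le\delta$,
$$I_1(d)\ge\iint r_d(v-t)\,\pi^\delta_{xx'}(dt)\pi^\delta_{xx'}(dv).$$
As $\delta\downarrow0$, $\mathcal E(\pi^\delta_{xx'})\uparrow\mathcal E(\pi_{xx'})$, because the discontinuities of $\bar G_x$ and $\bar G_{x'}$ are $F$-null. Lemma 6 and Fatou's lemma show that, whenever $\lambda_j\to0$ through positive values and $b_j\to b$,
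$$\liminf_j\frac{M(\lambda_jb_j)}{\lambda_j^2}\ge\frac12\iint\{(x-x')^{\rm T}b\}^2\,\mathcal E(\pi_{xx'})\,\nu(dx)\nu(dx'),\tag{D.2}$$
with the convention $0\cdot\infty=0$.

If the right side vanished for some $b\ne0$, then $\pi_{xx'}=0$ for almost every pair with $(x-x')^{\rm T}b\ne0$. The calculation in (D.1), with absolute values, would give $E|b^{\rm T}s|=0$. This contradicts $b^{\rm T}Vb>0$.

By compactness of the unit sphere, $M(b)\ge c\|b\|^2$ near zero for some $c>0$. Convexity gives C2, and also $M^*(y)\le\|y\|^2/(4c)$ for small $y$. Theorem 1(a) with $a_N=N^{-1/2}$ proves (a). Part (b) now follows from Theorem 2.

**Proof of (c).** By the Lebesgue decomposition of $F$ and Tonelli's theorem, (3) is equivalent to
$$\iint\|x-x'\|^2\,\mathcal E(\pi_{xx'})\,\nu(dx)\nu(dx')<\infty.\tag{D.3}$$
If there is a nonsingular normal limit at rate $\sqrt N$, Theorem 2 shows that $NM(u/\sqrt N)$ has a finite limit. (The equivalence of (a)–(c) there does not involve $\hat V$.) Applying (D.2) to the coordinate vectors gives (D.3).

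Conversely, assume G3 and (D.3). Almost every pair with $x\ne x'$ has $\mathcal E(\pi_{xx'})<\infty$; fix such a pair. The functions $\bar G_x$ and $\bar G_{x'}$ are $B$-Lipschitz. So $\bar G_x(t)\bar G_{x'}(v)$ differs by at most $2B|v-t|$ from $\bar G_x(v)\bar G_{x'}(t)$, and hence from the geometric mean of these two products. Therefore
$$\Big|I_1(d)-\iint r_d(v-t)\,\pi_{xx'}(dt)\pi_{xx'}(dv)\Big|\le2Bd^2\iint I(|v-t|\le|d|)\,F(dt)F(dv)=o(d^2).$$
By Lemma 6, $I_1(d)/d^2\to\frac12\int\bar G_x\bar G_{x'}f^2\,dt$.

Next, $I_2(d)=\int r_d(y)h(y)\,dy$, where
$$h(y)=\int\bar G_x(t)\bar F(t+y)g_{x'}(t+y)\,F(dt)\le B.$$
On $\{\bar G_{x'}>0\}$, the measure $\bar G_x\,dF$ is absolutely continuous. That part of $h$ is a convolution of an integrable function with a bounded function, so it is continuous. The complementary set is empty or a half-line $[\tau,\infty)$, on which we may take $g_{x'}=0$. Its contribution is at most $B\{F(\tau+|y|)-F(\tau)\}$, which tends to zero with $y$. Since $\int r_d(y)\,dy=d^2/2$, we obtain $I_2(d)/d^2\to\frac12\int\bar G_x\bar Fg_{x'}f\,dt$.

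Finally, $\{I_1(d)+I_2(d)\}/d^2\le\mathcal E(\pi_{xx'})/2+3B$. By (D.3), G2 and dominated convergence, $NM(u/\sqrt N)\to u^{\rm T}Hu/2$ with $H$ as in (4). This matrix is positive definite because $M(b)\ge c\|b\|^2$ near zero. Theorem 2 completes the proof of (c).

**Proof of (d).** Write $R_{N,\alpha}$ and $\xi_{N,\alpha}$ to show the dependence on the weights. Each summand of $R_{N,\alpha}$ is a product of two weights and a nonnegative factor that does not depend on $\alpha$. Thus
$$R_{N,\hat\alpha}(u)=\{1+o_p(1)\}R_{N,\alpha_0}(u)$$
uniformly over all $u\in\mathbb R^p$. Lemma 1 and (B.2) are therefore preserved.

By (D.1), the score kernel has mean zero for every $\alpha$ near $\alpha_0$. It is Lipschitz in $\alpha$ with constant $C\Lambda$. Applying (A.1) to each coordinate and bounding the diagonal terms gives, for small $\delta$,
$$E\sup_{\|\alpha-\alpha_0\|\le\delta}\|\xi_{N,\alpha}-\xi_{N,\alpha_0}\|\le C\delta.$$
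Hence $\xi_{N,\hat\alpha}=\xi_{N,\alpha_0}+o_p(1)$. The function $R_{N,\hat\alpha}$ is still convex, Lipschitz, nonnegative and zero at the origin. These are the only properties of the data used in Appendices A and B, so those proofs apply unchanged. $\Box$

## References

Bickel PJ, Freedman DA (1981) Some asymptotic theory for the bootstrap. Ann Stat 9:1196–1217

Bose A (1998) Bahadur representation of $M_m$ estimates. Ann Stat 26:771–777

Bose A, Chatterjee S (2003) Generalized bootstrap for estimators of minimizers of convex functions. J Stat Plan Inference 117:225–239

Brenier Y (1991) Polar factorization and monotone rearrangement of vector-valued functions. Commun Pure Appl Math 44:375–417

Brown BM, Wang Y-G (2005) Standard errors and covariance matrices for smoothed rank estimators. Biometrika 92:149–158

Brunel V-E (2025) Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612

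Challis E, Barber D (2013) Gaussian Kullback–Leibler approximate inference. J Mach Learn Res 14:2239–2286

Fang Z, Santos A (2019) Inference on directionally differentiable functions. Rev Econ Stud 86:377–412

Fu L, Yang Z, Zhou Y, Wang Y-G (2020) An efficient Gehan-type estimation for the accelerated failure time model with clustered and censored data. arXiv preprint

Fygenson M, Ritov Y (1994) Monotone estimating equations for censored data. Ann Stat 22:732–746

Gnedenko BV, Kolmogorov AN (1954) Limit distributions for sums of independent random variables. Addison-Wesley

Haberman SJ (1989) Concavity and estimation. Ann Stat 17:1631–1661

Hjort NL, Pollard D (1993) Asymptotics for minimisers of convex processes. Research report; arXiv:1107.3806

Jin Z, Lin DY, Ying Z (2006) Rank regression analysis of multivariate failure time data based on marginal linear models. Scand J Stat 33:1–23

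Jin Z, Shao Y, Ying Z (2015) A Monte Carlo method for variance estimation for estimators based on induced smoothing. Biostatistics 16:179–188

Johnson LM, Strawderman RL (2009) Induced smoothing for the semiparametric accelerated failure time model: asymptotics and extensions to clustered data. Biometrika 96:577–590

Knight K (1998a) Limiting distributions for $L_1$ regression estimators under general conditions. Ann Stat 26:755–770

Knight K (1998b) Bootstrapping sample quantiles in non-regular cases. Stat Probab Lett 37:259–267

McCann RJ (1995) Existence and uniqueness of monotone measure-preserving maps. Duke Math J 80:309–323

Niemiro W (1992) Asymptotics for $M$-estimators defined by convex minimization. Ann Stat 20:1514–1533

Parzen MI, Wei LJ, Ying Z (1994) A resampling method based on pivotal estimating functions. Biometrika 81:341–350

Rockafellar RT (1970) Convex analysis. Princeton University Press

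Smirnov NV (1952) Limit distributions for the terms of a variational series. Am Math Soc Transl 67

van der Vaart AW (1998) Asymptotic statistics. Cambridge University Press

Ying Z (1993) A large sample study of rank estimation for censored regression data. Ann Stat 21:76–99
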